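# Exact conditions for weighted weak convergence of the sequential tail empirical process under absolute regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential tail empirical process of a β-mixing time series is studied under monotone weights in time and level whose reciprocal is square integrable. For stationary series, unweighted convergence to a continuous limit along all intermediate sequences is shown to imply weighted convergence, with no mixing rate or moment condition. No other monotone weight has this property. For heteroscedastic extremes, weighted convergence of the exactly centered process, for all such weights and all scedasis functions, is shown to be equivalent to two conditions on single exceedance counts. This equivalence assumes summable tail dependence coefficients and a mixing condition that holds for every intermediate sequence if the β-mixing coefficients are summable. No slower rate suffices for all intermediate sequences. Under bias conditions, a weighted functional central limit theorem for a sequential Hill statistic follows.

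**Keywords** Sequential tail empirical process · Weighted weak convergence · Absolute regularity · Heteroscedastic extremes · Hill estimator

**AMS Subject Classifications** 60F17 · 62G32 · 62M10

## 1 Introduction

Many extreme value statistics are functionals of a tail empirical process. For data recorded over time, the theory has to allow for serial dependence and for a changing frequency of extremes. The model of Einmahl et al. (2016), in the time series version of Bücher and Jennessen (2024), does both. Its central object is the sequential tail empirical process (STEP) $\mathbb F_n(s,x)$, indexed by time $s$ and level $x$. Statistics that involve the largest observations require convergence of $\mathbb F_n/q$ for a weight $q$ that vanishes at $x=0$.

Building on Drees (2000), Jennessen and Bücher (2024, Proposition 3.4) treated the weights $q=x^\mu$ with $\mu<1/2$. They assume a moment of order $2+\delta$ for the number of extremes in a block, second moment bounds for all its increments, and upper bounds on the block length. The latter force the β-mixing coefficients to be summable and, as $\mu\uparrow1/2$, to decay at an arbitrarily high polynomial rate. Block conditions also underlie the stationary theory of Rootzén (2009), Drees and Rootzén (2010) and Drees and Neblung (2021). Kulik et al. (2019) avoid increment conditions by using the linear ordering of the index class, but restrict the thresholds even for geometrically ergodic Markov chains.

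This paper replaces such conditions by necessary and sufficient ones. It covers all monotone weights $q(s,x)$ with $1/q\in L^2$, for instance $(sx)^\mu$ with $\mu<1/2$. There are two main results.

Theorem 3.1 needs no mixing rate. It shows that the weighted process is bounded in probability as soon as the unweighted one has its natural order on each single rectangle. In the heteroscedastic case, this is required uniformly over bounded scedasis arrays. For stationary series, unweighted convergence to a continuous limit along all intermediate sequences therefore implies weighted convergence. The condition $1/q\in L^2$ is exact for this implication.

Theorem 3.3 assumes summable tail dependence coefficients and
$$\frac kn\sum_{1\le h\le n/\sqrt k}\beta(h)\to0,$$
where $k$ is the number of extremes used. It reduces weighted convergence, for all scedasis functions, to tightness of single exceedance counts and an upper bound on the truncated variance of one count. Summable mixing coefficients allow every intermediate sequence $k$, subject to the usual bias conditions in the case of $\mathbb F_n$. Non-summable coefficients are allowed for smaller $k$.

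Several classical ideas are used. Theorem 3.1 combines the dyadic treatment of weights (Shao and Yu 1996; Drees 2000) with the argument behind Poincaré's recurrence theorem. Theorem 3.3 rests on an inequality showing that exceedances are almost positively correlated, which plays the role that association has in Newman (1980). Its proof uses Whitney and Calderón–Zygmund decompositions (Stein 1970). The chaining argument uses the adaptive truncation of Ossiander (1987).

Section 2 contains the assumptions and Section 3 the main results. Section 4 treats the Hill estimator. Section 5 gives two counterexamples, and the proofs are in Section 6.

Limits are for $n\to\infty$ unless stated otherwise. The arrow $\rightsquigarrow$ denotes weak convergence, with outer probabilities where needed, and $\lesssim$ denotes inequality up to a universal constant.

## 2 Model assumptions

The observations $X_1^{(n)},\dots,X_n^{(n)}$ have continuous distribution functions $F_{n,i}$ with a common right endpoint $x^*$, and
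$$\lim_{y\uparrow x^*}\frac{1-F_{n,i}(y)}{1-F(y)}=c(i/n).$$
Here $F$ is a continuous distribution function with endpoint $x^*$, strictly increasing near $x^*$. The scedasis function $c$ is a positive continuous probability density on $[0,1]$. Put $C(s)=\int_0^sc(t)\,dt$ and $V=(1/(1-F))^{-1}$.

The uniform variables $1-F_{n,i}(X_i^{(n)})$ are assumed to form a stretch of a strictly stationary series $(\xi_t)_{t\in\mathbb Z}$ whose law does not depend on $n$. Its β-mixing coefficients are denoted by $\beta(h)$. An *intermediate sequence* is a non-decreasing integer sequence $k=k_n\to\infty$ with $v:=k/n\to0$. The STEP and the exactly centered simple STEP are
$$\mathbb F_n(s,x)=\sqrt k\Big\{\frac1k\sum_{i\le ns}\mathbf 1\big(X_i^{(n)}>V(\tfrac n{kx})\big)-xC(s)\Big\},$$
$$\mathbb S_n(s,x)=\frac1{\sqrt k}\sum_{t\le ns}\big\{\mathbf 1(\xi_t<vc(t/n)x)-vc(t/n)x\big\}.$$
An *array* is a family $w=(w_{n,t})_{t\le n}$ of numbers in $[0,1]$. We write $\mathbb S_n^w$ for $\mathbb S_n$ with $w_{n,t}$ in place of $c(t/n)$, and $\mathbb T_n$ for the case $w\equiv1$.

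Let $\mathcal Q_L$ be the class of functions $q:(0,1]\times(0,L]\to(0,\infty)$ that are non-decreasing in each argument and satisfy
$$\|1/q\|_2^2=\int_0^1\int_0^L\frac{dx\,ds}{q(s,x)^2}<\infty.$$
Quotients by $q$ are set to zero on the axes. By monotonicity,
$$q(s,x)\ge\sqrt{sx}\,/\,\|1/q\|_2.\tag{2.1}$$

Fix $a\ge1$ and $L>0$. Each result uses some of the following conditions.

**(C0) Basic assumptions.** The above model holds, and $\beta(h)\to0$ as $h\to\infty$.

**(C1) Local boundedness.** For every array $w$ and all sequences $s_n\in(0,1]$ and $x_n\in(0,a]$,
$$\sup_{s\le s_n,\,x\le x_n}|\mathbb S_n^w(s,x)|=O_P(\sqrt{s_nx_n}).$$

**(C2) Tail dependence.** The limits $d_h(x,y)=\lim_{u\downarrow0}u^{-1}P(\xi_0<ux,\,\xi_h<uy)$ exist for all $h\ge1$ and $x,y\ge0$, and $\sum_hd_h(1,1)<\infty$. We then put
$$\sigma^2(x,y)=x\wedge y+\sum_{h\ge1}\{d_h(x,y)+d_h(y,x)\}.$$

**(C3) Mixing rate.** $\frac kn\sum_{1\le h\le n/\sqrt k}\beta(h)\to0$.

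**(C4) Variance of one count.** $\limsup_nE[\mathbb T_n(1,a)^2\wedge K]\le a\sigma^2(1,1)$ for every $K>0$.

**(C5) Tightness of single counts.** $\mathbb T_n(1,x_n)=O_P(\sqrt{x_n})$ for every sequence $x_n\in(0,a]$.

**(C6) Bias.** The function $c$ is Hölder continuous of order $1/2$. For some positive, eventually decreasing $\Psi$ with $\sqrt k\,\Psi(n/(Lk))\to0$,
$$\sup_n\max_{i\le n}\Big|\frac{1-F_{n,i}(y)}{1-F(y)}-c(i/n)\Big|=O\Big(\Psi\Big(\frac1{1-F(y)}\Big)\Big),\qquad y\uparrow x^*.$$

The limits in (C2) exist if $(1/\xi_t)$ is regularly varying in the sense of Basrak and Segers (2009). They are monotone and homogeneous of order one, and they are attained locally uniformly, because the approximating functions are 1-Lipschitz in each argument. Condition (C6) is taken from Jennessen and Bücher (2024) and is used only to pass from $\mathbb S_n$ to $\mathbb F_n$.

Condition (C3) holds for every intermediate sequence if $\sum\beta(h)<\infty$. If $\beta(h)=O(h^{-\rho})$ with $0<\rho<1$, it holds for $k=o(n^{2\rho/(1+\rho)})$.

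Conditions (C4) and (C5) can be checked from bivariate distributions. Suppose that (C2) holds and that, for all small $u$ and all $h\ge1$,
$$\operatorname{Cov}\big(\mathbf 1(\xi_0<u),\mathbf 1(\xi_h<u)\big)\le ue_h,\qquad e_h\ge0,\quad\sum_he_h<\infty.\tag{2.2}$$
Dominated convergence, applied to the positive parts of these covariances, gives $\operatorname{Var}\mathbb T_n(1,x)\le x\{\sigma^2(1,1)+o(1)\}$ uniformly in $x\le a$. Hence (C4) and (C5) hold for every $a$ and every intermediate sequence.

**Example 2.1** Let $X_i^{(n)}=c(i/n)Y_i$, where $(Y_t)$ is stationary and max-stable with unit Fréchet margins. The limits in (C2) exist. With $\chi_h=d_h(1,1)$, the covariance in (2.2) equals
$$(1-u)^{2-\chi_h}-(1-u)^2\le u\chi_h.$$
If $\beta(h)$ and $\chi_h$ are summable, as for the ARMAX process, then (C2)–(C5) hold for every intermediate sequence.

## 3 Weighted weak convergence of the STEP

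The first result reduces weighted statements to unweighted ones.

**Theorem 3.1** *Assume (C0). Then (C1) holds if and only if $\|\mathbb S_n^w/q\|_\infty=O_P(1)$ for every array $w$ and every $q\in\mathcal Q_a$. In that case:*

*(a) For all such $w$ and $q$ and every $\varepsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_nP\Big(\sup_{sx\le\delta}\frac{|\mathbb S_n^w(s,x)|}{q(s,x)}>\varepsilon\Big)=0.\tag{3.1}$$

*(b) If $L\|c\|_\infty\le a$ and $\mathbb S_n\rightsquigarrow\mathbb Y$ in $\ell^\infty([0,1]\times[0,L])$ for a process $\mathbb Y$ with continuous paths, then $\mathbb S_n/q\rightsquigarrow\mathbb Y/q$ for every $q\in\mathcal Q_L$.*

*If $c\equiv1$, all of this remains true when only the array $w\equiv1$ is considered, both in (C1) and in the conclusions.*

**Corollary 3.2** *Let $\beta(h)\to0$. Suppose that, for every intermediate sequence, $\mathbb T_n$ converges weakly in $\ell^\infty([0,1]^2)$ to a process with continuous paths. Then $\mathbb T_n/q$ converges weakly to that process divided by $q$, for every intermediate sequence and every $q\in\mathcal Q_1$.*

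Under (C3), assumptions on suprema can be replaced by assumptions on single counts. Let $\mathbb S$ be the centered Gaussian process with covariance $C(s\wedge s')\sigma^2(x,x')$. That it has continuous paths is part of the next statement.

**Theorem 3.3** *Assume (C0), (C2) and (C3). The following are equivalent.*

*(i) Conditions (C4) and (C5) hold.*

*(ii) For every scedasis function $c$, every $L\le a/\|c\|_\infty$ and every $q\in\mathcal Q_L$,*
$$\mathbb S_n/q\rightsquigarrow\mathbb S/q\quad\text{in }\ell^\infty([0,1]\times[0,L]).$$

*If (i) and (C6) hold and $L\|c\|_\infty<a$, then, for every $q\in\mathcal Q_L$,*
$$\|(\mathbb F_n-\mathbb S_n)/q\|_\infty=o_P(1)\qquad\text{and}\qquad\mathbb F_n/q\rightsquigarrow\mathbb S/q.\tag{3.2}$$

Together with the discussion of (2.2), this gives a directly verifiable statement.

**Corollary 3.4** *Assume (C0), (C2), (2.2) and $\sum\beta(h)<\infty$. Then $\mathbb S_n/q\rightsquigarrow\mathbb S/q$ for every intermediate sequence, every $L$ and every $q\in\mathcal Q_L$. If (C6) also holds, so does (3.2).*

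**Remark 3.5** Suppose that the hypotheses (B0)–(B6) of Proposition 3.4 in Jennessen and Bücher (2024) hold, with their constant $L'>L$, and take $a=L'\|c\|_\infty$. Then (C0) and (C6) hold, and the limits in (C2) exist.

Their block lengths eventually satisfy $\ell<r\le\sqrt n\log^{-5/2}n$ and $\beta(\ell)\le r/n$. Taking $n=h^2$ shows that $\beta$ is summable, which gives (C3). Their condition (B5) bounds the second moment of $\sum_{t\le r}\mathbf 1(\xi_t<vx)$ by a multiple of $rvx$. Splitting the sample into even and odd blocks gives (C5).

What remains is the finiteness of $\sigma^2(1,1)$ and (C4). For $c\equiv1$, these are special cases of the assertion of their Proposition 3.1. They follow from (B1) and (B3), by the usual argument with big and small blocks, under the anticlustering condition of Smith (1992),
$$\lim_{T\to\infty}\limsup_nv^{-1}\sum_{h=T}^rP(\xi_0<av,\,\xi_h<av)=0.$$
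This condition is not on their list. Something of the kind appears to be needed to identify their covariance, since extremes that recur after a slowly growing lag add to the variance without affecting any $d_h$. In any case, (C4) is necessary by Theorem 3.3. That theorem needs no moment of order $2+\delta$, no increment condition and no block length condition, and it allows weights in the time variable.

## 4 Estimation of the extreme value index

Let $\bar F=1-F$ be regularly varying with index $-1/\gamma$, where $\gamma>0$. Write $X_{n,1}\le\dots\le X_{n,n}$ for the order statistics and
$$\hat\gamma_n=\frac1k\sum_{j=1}^k\log\frac{X_{n,n-j+1}}{X_{n,n-k}}$$
for the Hill estimator. Consider the sequential statistic
$$\mathbb H_n(s)=\frac1{\sqrt k}\sum_{i\le ns}\Big(\log\frac{X_i^{(n)}}{X_{n,n-k}}-\gamma\Big)\mathbf 1(X_i^{(n)}>X_{n,n-k}).$$
With $e(y)=\int_1^\infty\bar F(zy)/\{z\bar F(y)\}\,dz$, assume the bias condition
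$$\sqrt k\sup_{1/2\le x\le2}\big|e\big(V(\tfrac n{kx})\big)-\gamma\big|\to0.\tag{4.1}$$
It follows from the usual second order condition on $V$ with auxiliary function $B$ when $\sqrt kB(n/k)\to0$; see de Haan and Ferreira (2006, Theorem 2.3.9).

**Theorem 4.1** *Suppose that $\bar F$ is as above, and that (4.1), (C0) and (C2)–(C6) hold with $1<L<a/\|c\|_\infty$. Then, for every $\mu\in[0,1/2)$,*
$$\big\{s^{-\mu}\mathbb H_n(s)\big\}_s\rightsquigarrow\big\{\gamma\sqrt{\sigma^2(1,1)}\;s^{-\mu}\,\mathbb W(C(s))\big\}_s\quad\text{in }\ell^\infty((0,1]),$$
*where $\mathbb W$ is a standard Brownian motion. Moreover, $\sqrt k(\hat\gamma_n-\gamma)\rightsquigarrow\mathcal N(0,\gamma^2\sigma^2(1,1))$.*

The last limit is that of Theorem 4.1 in Jennessen and Bücher (2024), obtained here without block conditions.

## 5 Two counterexamples

The class of weights in Corollary 3.2 is exact.

**Proposition 5.1** *Let $q:(0,1]^2\to(0,\infty)$ be non-decreasing in each argument, with $\|1/q\|_2=\infty$. There is a stationary β-mixing series with uniform margins such that $\mathbb T_n$ converges to a Brownian sheet in $\ell^\infty([0,1]^2)$ for every intermediate sequence, while $\|\mathbb T_n/q\|_\infty$ is not $O_P(1)$ for some intermediate sequence.*

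The construction perturbs the partial sums locally, in the spirit of the coboundary examples of Giraudo and Volný (2014). It concerns the setting without a mixing rate. We do not claim that $\mathcal Q_L$ is the largest possible class under (C3).

The next result concerns the mixing condition.

**Proposition 5.2** *Let $1\ge\bar\beta(h)\downarrow0$, and let $k$ be an intermediate sequence with*
$$\limsup_n\frac kn\sum_{1\le h\le n/\sqrt k}\bar\beta(h)=\infty.\tag{5.1}$$
*There is a stationary series with uniform margins and $\beta(h)\le\bar\beta(h)$ that satisfies (C2), and satisfies (C4) and (C5) for all $a$ and all intermediate sequences, but for which $\sup_{x\le1}|\mathbb T_n(1,x)|$ is not $O_P(1)$ for the given $k$. A sequence satisfying (5.1) exists whenever $\sum\bar\beta(h)=\infty$.*

Thus summability is exactly the rate condition under which Theorem 3.3 holds for all intermediate sequences. For a given $k$, the case where the expression in (C3) is bounded but does not tend to zero is left open.

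## 6 Proofs

**Proof of Theorem 3.1** Assume (C1) and fix $\eta>0$. By a subsequence argument, there are $K\ge1$ and $n_0$ such that
$$P\Big(\max_{i\le m}\sup_{z\le u}\Big|\sum_{t\le i}\{\mathbf 1(\xi_t<w_tz)-w_tz\}\Big|>K\sqrt{mu}\Big)\le\eta\tag{6.1}$$
for all $w_1,\dots,w_m\in[0,1]$, provided that $m\le n'$ and $u\le ak_{n'}/n'$ for some $n'\ge n_0$.

We prove (3.1), and may assume $\varepsilon q(1,a)\le1$. With probability at least $1-a\sqrt v$, no $\xi_t$ with $1\le t\le v^{-1/2}$ is below $av$. On that event, for $s\le(nk)^{-1/2}$, inequality (2.1) gives
$$|\mathbb S_n^w(s,x)|\le\sqrt k\,sx\le\sqrt a\,v^{1/4}\|1/q\|_2\,q(s,x).$$
These values of $s$ can therefore be ignored.

For $i,j\ge0$, put $s_i=2^{-i}$, $x_j=a2^{-j}$ and $q_{ij}=q(s_{i+1},x_{j+1})$. By monotonicity,
$$\sum_{i,j}s_ix_j/q_{ij}^2\le16\|1/q\|_2^2.\tag{6.2}$$
It suffices to bound the probability of the union of the events
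$$A_{ij}=\Big\{\sup_{s\le s_i,\,x\le x_j}|\mathbb S_n^w(s,x)|>\varepsilon q_{ij}\Big\}$$
over the pairs with $s_ix_j\le4\delta$ and $m_i:=\lfloor ns_i\rfloor\ge\lfloor v^{-1/2}\rfloor$.

Fix such a pair and $n\ge n_0$. Put $u=vx_j$, $y=\varepsilon\sqrt k\,q_{ij}$ and $M=\lfloor y^2/(8K^2m_iu)\rfloor$. Let $A_{ij}^{(l)}$ be the event $A_{ij}$ for the shifted series $(\xi_{t-2lm_i})_t$, and let $B_{ij}=\bigcup_{l=1}^MA_{ij}^{(l)}$. The shifts of $A_{ij}\setminus B_{ij}$ by $0,2m_i,\dots,2Mm_i$ are pairwise disjoint. By stationarity,
$$P(A_{ij}\setminus B_{ij})\le\frac1{M+1}\le\frac{8K^2s_ix_j}{\varepsilon^2q_{ij}^2}.$$

Next, $P(B_{ij})\le\eta$. This is trivial if $M=0$. Otherwise, extend $w_{n,1},\dots,w_{n,m_i}$ periodically to $m=2Mm_i$ terms. On a shift of $B_{ij}$, some increment of the partial sums in (6.1) exceeds $y$ in absolute value, so their maximum exceeds $y/2\ge K\sqrt{mu}$. If $m\le n$, then (6.1) applies with $n'=n$. If $m>n$, it applies with $n'=m$, because $mu\le y^2\le k_n\le k_m$.

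Enumerate the pairs, and let $A'_{ij}$ be $A_{ij}$ minus all earlier events. The $A_{ij}'$ are disjoint and depend on times $t\ge1$. All $B_{ij}$ depend on times $t\le-\lfloor v^{-1/2}\rfloor$. One application of the definition of $\beta$ therefore gives
$$P\Big(\bigcup(A'_{ij}\cap B_{ij})\Big)\le\sum P(A'_{ij})P(B_{ij})+\beta(\lfloor v^{-1/2}\rfloor)\le\eta+o(1).$$
Consequently,
$$\limsup_nP\Big(\bigcup A_{ij}\Big)\le\eta+\frac{8K^2}{\varepsilon^2}\sum_{s_ix_j\le4\delta}\frac{s_ix_j}{q_{ij}^2}.$$
By (6.2), letting $\delta\downarrow0$ and then $\eta\downarrow0$ proves (3.1). Since $1/q$ is bounded on $\{sx>\delta\}$, we also get $\|\mathbb S_n^w/q\|_\infty=O_P(1)$.

For (b), apply (3.1) to $w_{n,t}=c(t/n)/\|c\|_\infty$ and the weight $q(s,(x/\|c\|_\infty)\wedge L)$. This gives (3.1) for $\mathbb S_n/q$. On $\{sx>\delta\}$, convergence of $\mathbb S_n/q$ follows from the continuous mapping theorem. The portmanteau theorem on $\{\delta'<sx\le\delta\}$, with $\delta'\downarrow0$, shows that
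$$\sup_{sx\le\delta}|\mathbb Y|/q\to0\qquad(\delta\downarrow0)\tag{6.3}$$
in probability, and hence almost surely. Letting $\delta\downarrow0$ in the bounded Lipschitz metric proves (b).

Conversely, suppose that (C1) fails for $w$. Then there are $n_l\uparrow\infty$ and rectangles $(0,s_l]\times(0,x_l]$ on which $\sup|\mathbb S^w_{n_l}|>l^2\sqrt{s_lx_l}$ with probability bounded away from zero. Define $q\in\mathcal Q_a$ by
$$q(s,x)^{-2}=1+\sum_l\frac{\mathbf 1(s\le s_l,\,x\le x_l)}{l^2s_lx_l}.$$
Then $q\le l\sqrt{s_lx_l}$ on the $l$th rectangle, so $\|\mathbb S_n^w/q\|_\infty$ is not $O_P(1)$.

The last assertion holds because the periodic extension of $w\equiv1$ is again $w\equiv1$. ∎

**Proof of Corollary 3.2** Suppose that (C1) fails for $a=1$ and $w\equiv1$. Along a subsequence, the supremum in (C1) then exceeds $K_n\sqrt{s_nx_n}$, where $K_n\to\infty$, with probability bounded away from zero. Its expectation is at most $2\sqrt k\,s_nx_n$, so $ks_nx_n\to\infty$.

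Put $m=\lceil ns_n\rceil$ and $k'=\lceil mvx_n\rceil\sim ks_nx_n$. Pass to a subsequence along which both increase strictly, and keep $k'$ constant between consecutive values of $m$. This gives an intermediate sequence for which $\|\mathbb T_m\|_\infty$ is not $O_P(1)$, a contradiction. Now apply Theorem 3.1. ∎

**Notation for the proof of Theorem 3.3** Let $N=\sum_t\delta_{(t,\xi_t)}$, $p=EN$ and $W=N-p$. For a level $u$, write
$$W_h=W(\{1,\dots,h\}\times[0,u)),\qquad\bar W_h=|W_h|+hu.$$
Put $H_b(z)=z^2\wedge b|z|$. Then $H_b\le H_{\theta b}\le\theta H_b$ for $\theta\ge1$.

Given a power of two $r$ and $b\ge ru$, let $\Xi=\{1,\dots,r\}\times[0,u)$ and $G=\{|W_r|\le b\}$. Define a signed measure $\Gamma$ on $\Xi^2$, a number $g$ and a measure $\nu$ on $\Xi$ by
$$\Gamma=E[\mathbf 1_G\,W\otimes W],\qquad g=E[\mathbf 1_{G^c}(N+p)(\Xi)],$$
$$\nu(A)=|\Gamma|(A\times\Xi)+b\,E[\mathbf 1_{G^c}(N+p)(A)].$$
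The total variation norm is denoted by $\|\cdot\|$. Note that $\nu\ll p$. On $G^c$ we have $W_r>b\ge ru$, so
$$g\le3E[|W_r|\mathbf 1_{G^c}],\qquad\Gamma(\Xi^2)+bg/3\le EH_b(W_r).\tag{6.4}$$

Let $\mathcal B(t)=\int_0^t\beta(\lfloor y\rfloor)\,dy$, with $\beta(0)=1$. By concavity, $u\mathcal B(\sqrt{m/u})$ is non-decreasing in both $m$ and $u$. Call sequences $(m,u)$ *admissible* if $m\le n$, $u\le av$ and $\kappa:=mu\to\infty$. Under (C3) they satisfy $u\mathcal B(\sqrt\kappa/u)\to0$, and there are powers of two $\ell,r$ with
$$\ell=o(r),\qquad ru=o(\sqrt\kappa),\qquad(m/\ell)\beta(\ell)\to0.\tag{6.5}$$
Indeed, $(m/\ell)\beta(\ell)\le u\mathcal B(\ell)\,\kappa/(\ell u)^2$, so it suffices to let $\ell u/\sqrt\kappa$ tend to zero slowly. In particular, $\ell$ may be chosen to exceed any given sequence of order $o(\sqrt\kappa/u)$.

Finally, the joint law of $J$ blocks separated by gaps of length at least $\ell$ is within total variation distance $J\beta(\ell)$ of the product of its marginals (Eberlein 1984). By (6.5), the separated blocks below may thus be treated as independent.

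**Proof of Theorem 3.3** Assume (ii) and take $c\equiv1$ and $L=a$. The weight $q\equiv1$ gives (C4), and the converse part of Theorem 3.1 gives (C5). From now on assume (i). We use Lemmas 6.3–6.5 below.

*Step 1: (C1) holds.* Put $m=\lfloor ns_n\rfloor$, $u=vx_n$ and $\kappa=mu$. The supremum in (C1), multiplied by $\sqrt k$, has expectation at most $2\kappa$. We must show that it is $O_P(\sqrt\kappa)$, so by a subsequence argument we may assume $\kappa\to\infty$.

Choose $\ell$ for $(m,u)$ as in (6.5). By (C5), Lemma 6.3 applies to $(n,u)$, with a big block length that we choose to exceed $\ell$. It gives
$$EH_{\sqrt\kappa}(W_\ell)\le EH_{\sqrt{nu}}(W_\ell)=O(\ell u).$$
Cover $\{1,\dots,m\}$ by $\lceil m/\ell\rceil$ blocks of length $\ell$, with thresholds zero beyond $m$. Apply Lemma 6.4(a) to the even and the odd blocks separately, with $b=\theta\sqrt\kappa$ for a large constant $\theta$. This proves (C1).

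*Step 2: $\mathbb S_n\rightsquigarrow\mathbb S$.* Take $m=n$, $u=av$ and $\ell,r$ as in (6.5). Split the sample into $J=\lfloor n/(r+\ell)\rfloor$ big blocks of length $r$, each followed by a small block of length $\ell$, and a remainder.

The supremum of the remainder's contribution has expectation at most $4ru/\sqrt k\to0$. By Lemma 6.3, $JEH_{\sqrt\kappa}(W_\ell)=o(\kappa)$. Hence Lemma 6.4(a) applies to the small blocks with $b=\varepsilon\sqrt\kappa$ for every $\varepsilon\in(0,1)$, and their contribution is uniformly $o_P(1)$. By Lemma 6.5(a), an incomplete big block is uniformly negligible too. It remains to consider
$$Z_n(s,x)=k^{-1/2}\sum_{j\le ns/(r+\ell)}W^{(j)}(A_j(x)),\qquad A_j(x)=\{(t,z)\in\Xi:z<vc_{jt}x\}.$$
Here the $W^{(j)}$ are independent copies of $W$, and the $c_{jt}$ are the values of $c$ along the $j$th big block. Let $b=\theta\sqrt\kappa$, with $\theta\ge1$ so large that Lemma 6.4 applies.

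Multiply the $j$th summand by the indicator of its copy of $G$, and center it again. The supremum of the resulting change has expectation at most $2Jg/\sqrt k\to0$. By Lemma 6.5(a), the new summands satisfy Lindeberg's condition. The centering affects the sums of covariances by at most $Jg^2/k\to0$.

Since $c$ is uniformly continuous, $A_j(x)$ differs from $\{1,\dots,r\}\times[0,vc_{j1}x)$ by a set of $p$-measure $o(rv)$, uniformly in $j$. Lemma 6.5(b), (c) and the homogeneity of $\sigma^2$ give
$$\Gamma(A_j(x)\times A_j(y))=rv\{c_{j1}\sigma^2(x,y)+o(1)\}$$
uniformly in $j$. The covariances thus converge to those of $\mathbb S$. By the functional Lindeberg theorem (Ethier and Kurtz 1986, Theorem 7.1.4), $Z_n(\cdot,x)$ converges in the uniform metric to the continuous process $\mathbb S(\cdot,x)$, jointly for finitely many $x$.

After rescaling $x$ to $[0,1]$, Lemma 6.5(c) shows that the function $\phi$ of Lemma 6.4 eventually satisfies $|\phi(x)-\phi(y)|\le(1+K_\eta)|x-y|+\eta$. Lemmas 6.4(b) and 6.5(a) and Doob's inequality now give
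$$\lim_{\delta\downarrow0}\limsup_nP\Big(\sup_s\sup_{|x-y|\le\delta}|Z_n(s,x)-Z_n(s,y)|>\varepsilon\Big)=0.$$
Hence $\mathbb S_n\rightsquigarrow\mathbb S$, and $\mathbb S$ has continuous paths. Step 1 and Theorem 3.1 yield (ii).

*Step 3: proof of (3.2).* By (C6) and $\min c>0$, there are $\delta_n=o(k^{-1/2})$ such that, for $0<x\le L$, the probability $1-F_{n,i}(V(n/(kx)))$ lies strictly between the two numbers $vc(i/n)x(1\pm\delta_n)$. Put $C_n(s)=n^{-1}\sum_{i\le ns}c(i/n)$. As in Jennessen and Bücher (2024), it follows that
$$\mathbb S_n(s,x(1-\delta_n))-R_n\le\mathbb F_n(s,x)\le\mathbb S_n(s,x(1+\delta_n))+R_n,$$
where $R_n=\sqrt k\,x\{\delta_nC_n(s)+|C_n(s)-C(s)|\}$. By Hölder continuity,
$$|C_n(s)-C(s)|=O\big(sn^{-1/2}+s\wedge n^{-1}\big)=O(\sqrt{s/n}).$$
So $R_n/q\to0$ uniformly, by (2.1).

Let $L'=a/\|c\|_\infty>L$. On $\{sx>\delta\}$, the quotient $|\mathbb S_n(s,x(1\pm\delta_n))-\mathbb S_n(s,x)|/q(s,x)$ is uniformly $o_P(1)$, by Step 2 on $[0,1]\times[0,L']$. On $\{sx\le\delta\}$, use (3.1) for the weight $q'(s,x)=q(s,xL/L')$ in $\mathcal Q_{L'}$, noting that $q'(s,x(1\pm\delta_n))\le q(s,x)$ for large $n$. Letting $\delta\downarrow0$ proves (3.2). ∎

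The first lemma shows that the negative part of $\Gamma$ is small. As a result, the total count in a block controls the count in every subset.

**Lemma 6.1** *If $7200\le\lambda\le1/(16u)$, then*
$$\|\Gamma^-\|\lesssim\lambda^{-1}\Gamma(\Xi^2)+\lambda^2ru\{u\mathcal B(r)+g\}.\tag{6.6}$$
*If $u\le u_0:=1/115200$, then, for all Borel sets $A\subset\Xi$,*
$$EH_b(W(A))\le\nu(A),\qquad\nu(\Xi)\lesssim EH_b(W_r)+ru^2\mathcal B(r).\tag{6.7}$$
*In particular, for all powers of two $h\le r$,*
$$(r/h)\,EH_b(W_h)\lesssim EH_b(W_r)+ru^2\mathcal B(r).\tag{6.8}$$

*Proof* Consider the dyadic subintervals of $R=\{1,\dots,r\}$. Two intervals of equal length are *neighbours* if they are equal or adjacent. Write $Q\sim Q'$ if $Q$ and $Q'$ have equal length and are not neighbours, but their parents are. The products $Q\times Q'$ with $Q\sim Q'$ partition $\{(t,t')\in R^2:|t-t'|\ge2\}$. Each $Q$ has at most three partners, all at distance greater than $|Q|$.

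Let $N^Q$ and $p^Q$ be the restrictions of $N$ and $p$ to $Q\times[0,u)$, and let $N_Q$ be the mass of $N^Q$. Put $\rho=\lambda u$ and
$$\hat N_Q=N_Q\wedge\rho|Q|,\qquad e_Q=N_Q-\hat N_Q,\qquad\hat N^Q=(\hat N_Q/N_Q)N^Q,$$
with $\hat N^Q=0$ if $N_Q=0$. For dyadic $P$, let
$$D_P=N_P^2-\sum_{Q\sim Q';\ Q,Q'\subset P}\hat N_Q\hat N_{Q'}.$$

With sums running over $Q\sim Q'$, the measure
$$\Delta=E\Big[\mathbf 1_G\Big(N\otimes N-\sum\hat N^Q\otimes\hat N^{Q'}\Big)\Big]$$
on $\Xi^2$ is non-negative and has mass $E[\mathbf 1_GD_R]$. Moreover, $\Gamma-\Delta=\Gamma_1+\dots+\Gamma_4$, where
$$\begin{aligned}
\Gamma_1&=E\Big[\mathbf 1_{G^c}\Big(N\otimes p+p\otimes N-p\otimes p-\sum\hat N^Q\otimes\hat N^{Q'}\Big)\Big],\\
\Gamma_2&=\sum\big(E[\hat N^Q\otimes\hat N^{Q'}]-E\hat N^Q\otimes E\hat N^{Q'}\big),\\
\Gamma_3&=\sum\big(E\hat N^Q\otimes E\hat N^{Q'}-p^Q\otimes p^{Q'}\big),
\end{aligned}$$
and $\Gamma_4$ is the restriction of $-p\otimes p$ to $|t-t'|\le1$.

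We have $\|\Gamma_1\|\le2rug+\rho^2r^2P(G^c)\le3\lambda^2rug$ and $\|\Gamma_4\|\le3ru^2$. By the definition of $\beta$,
$$\|\Gamma_2\|\le2\rho^2\sum_{Q\sim Q'}|Q|^2\beta(|Q|)\le6r\rho^2\sum_{2^j\le r}2^j\beta(2^j)\le12\lambda^2ru^2\mathcal B(r).$$
For $\Gamma_3$, use Lemma 6.2 on $G$ and $\sum_Q|Q|N_Q\le2rN_R$ on $G^c$. This gives
$$\|\Gamma_3\|\le6u\,E\sum_Q|Q|e_Q\le\frac{3600}\lambda\|\Delta\|+12rug.$$
Insert $\|\Delta\|\le\Gamma(\Xi^2)+\|\Gamma-\Delta\|$. Since $3600/\lambda\le1/2$, the norm $\|\Gamma-\Delta\|$ is bounded by a universal multiple of the right-hand side of (6.6). As $\Delta\ge0$, we have $\|\Gamma^-\|\le\|\Gamma-\Delta\|$, which proves (6.6).

Next, $EH_b(W(A))\le\Gamma(A\times A)+bE[\mathbf 1_{G^c}|W(A)|]\le\nu(A)$. Also $\nu(\Xi)=\Gamma(\Xi^2)+2\|\Gamma^-\|+bg$. So (6.7) follows from (6.4), from $ru\le b$ and from (6.6) with $\lambda=7200$. Summing (6.7) over the $r/h$ sub-blocks of length $h$ gives (6.8). ∎

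**Lemma 6.2** *In the notation of the preceding proof, if $\rho\le1/16$, then $\rho\sum_P|P|e_P\le600D_R$, where the sum runs over all dyadic intervals.*

*Proof* The quantity $D_P$ is the sum of the non-negative terms $N_{\{t\}}N_{\{t'\}}$, $|t-t'|\le1$, and $N_QN_{Q'}-\hat N_Q\hat N_{Q'}$, $Q\sim Q'$, that belong to $P\times P$. Hence $\sum D_P\le D_R$ for any family of disjoint intervals $P$, and $\sum_{Q\sim Q'}e_QN_{Q'}\le D_R$.

Call $P$ *dense* if $N_P>2\rho|P|$. For dense $P$,
$$D_P\ge N_P^2-\rho^2|P|^2\ge\tfrac34N_P^2,\qquad\rho\sum_{Q\subset P}|Q|N_Q\le2\rho|P|N_P\le N_P^2.$$
Summing over the maximal dense intervals gives
$$\rho\sum_{Q\text{ dense}}|Q|N_Q\le\tfrac43D_R.\tag{6.9}$$

Now let $e_P>0$. If $|P|\le4$, then $N_P\ge1>2\rho|P|$, so $P$ is dense. Otherwise split $P$ into eight equal parts. If one part is dense, then so is a heaviest part $Q$, and $|P|e_P\le64|Q|N_Q$. Since $Q$ determines $P$, the cases considered so far contribute at most $65\cdot\frac43D_R$, by (6.9).

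Suppose that no part is dense. Then at least four parts have mass at least $\rho|P|/32$, since otherwise $N_P\le(\frac34+\frac5{32})\rho|P|<\rho|P|$. Pass from $P$ to a heavier half three times, obtaining $P_1\supset P_2\supset P_3$. One of the four parts, say $P'$, is not a neighbour of $P_3$. Thus $P_3\times P'\subset Q\times Q'$ for some $Q\sim Q'$ with $Q\in\{P_2,P_3\}$.

For this pair, $e_Q\ge e_P/8$ and $N_{Q'}\ge\rho|P|/32$, so $\rho|P|e_P\le256\,e_QN_{Q'}$. Each pair arises from at most two intervals $P$. This case therefore contributes at most $512D_R$. ∎

We next recall the convergence criterion for i.i.d. arrays (Kallenberg 2002, Chapter 15). Suppose that the sums of $J\to\infty$ independent copies of $Y_n$ converge in law. The limit is infinitely divisible, with Gaussian variance $\tau^2$ and Lévy measure $\Pi$, say. Whenever $\Pi\{|z|=\varepsilon\}=0$,
$$JE[Y_n^2;|Y_n|\le\varepsilon]\to\tau^2+\int_{|z|\le\varepsilon}z^2\,d\Pi,\tag{6.10}$$
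and $JE[Y_n;|Y_n|\le\varepsilon]$ converges. The latter limit is zero if the limit law is centered normal, possibly degenerate.

If $EY_n=0$ and $Y_n\ge-o(1)$, then eventually $E[|Y_n|;|Y_n|>\varepsilon]=-E[Y_n;|Y_n|\le\varepsilon]$. For such variables the criterion has three consequences.

- **(F1)** If the sums are tight, then $JEH_1(Y_n)=O(1)$.
- **(F2)** If they tend to zero in probability, then $JEH_1(Y_n)\to0$.
- **(F3)** If they have a centered normal limit, then $JE[|Y_n|;|Y_n|>\varepsilon]\to0$ for all $\varepsilon>0$.

**Lemma 6.3** *Assume (C3). Let $(m,u)$ be admissible, let $\ell,r$ satisfy (6.5), and put $J=\lfloor m/(r+\ell)\rfloor$. If $W_m=O_P(\sqrt\kappa)$, then $EH_{\sqrt\kappa}(W_h)=O(hu)$ uniformly in the powers of two $h\le r$. Moreover, $W_m/\sqrt\kappa$ and the sum of $J$ independent copies of $W_r/\sqrt\kappa$ have the same limit laws along subsequences.*

*Proof* Let $b\ge\sqrt\kappa$ be minimal such that $(m/\ell)EH_b(W_\ell)\le b^2$. It exists because $b^{-2}H_b(z)=H_1(z/b)$ decreases continuously to zero in $b$. Equality holds if $b>\sqrt\kappa$.

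Split $\{1,\dots,m\}$ into $J$ big blocks, $J$ small blocks and a remainder. The centered count of the remainder has $L^1$-norm at most $4ru=o(b)$. By truncation at $b$, the sum of $J$ independent small blocks has $L^1$-norm at most
$$\{JEH_b(W_\ell)\}^{1/2}+2b^{-1}JEH_b(W_\ell)\le b\{(\ell/r)^{1/2}+2\ell/r\}=o(b).$$
Thus $W_m/b$ and the sum of $J$ independent copies of $W_r/b$ are asymptotically equal in law. Note that $W_r/b\ge-ru/b\to0$.

Suppose that $b/\sqrt\kappa\to\infty$ along a subsequence. Then $W_m/b\to0$ in probability, and (F2) gives $JEH_b(W_r)=o(b^2)$. By (6.8),
$$b^2=(m/\ell)EH_b(W_\ell)\lesssim(m/r)EH_b(W_r)+\kappa u\mathcal B(r)=o(b^2),$$
a contradiction. Hence $b=O(\sqrt\kappa)$, which proves the second assertion. Now (F1) gives $EH_{\sqrt\kappa}(W_r)=O(ru)$, and (6.8) gives the first. ∎

**Lemma 6.4** *Let $r$ be a power of two, $u\le u_0$ and $b\ge ru$, and suppose that $J\{EH_b(W_r)+ru^2\mathcal B(r)\}\le b^2$. For thresholds $u_{jt}\in[0,u]$ and $x\in[0,1]$, put $A_j(x)=\{(t,z)\in\Xi:z<u_{jt}x\}$. With independent copies $W^{(j)}$ of $W$, let*
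$$Z(x)=\sum_{j\le J}W^{(j)}(A_j(x)),\qquad\phi(x)=x+b^{-2}\sum_{j\le J}\nu(A_j(x)).$$

*(a) View $Z(x)$ as a sum over $Jr$ consecutive time points. Let $Z^*$ be the supremum of the absolute values of its partial sums, over all lengths and all $x$. Then $P(Z^*>Kb)\lesssim1/K$.*

*(b) For $0<\delta\le1$,*
$$E\sup_{|\phi(x)-\phi(y)|\le\delta}|Z(x)-Z(y)|\lesssim b\delta^{1/4}+JE[\bar W_r;\bar W_r>b\sqrt\delta/2].$$

*Proof* The function $\phi$ is continuous and strictly increasing, and $1\le\phi(1)\lesssim1$ by (6.7). Define $X_j$ on $[0,1]$ by
$$X_j\big(\phi(x)/\phi(1)\big)=W^{(j)}(A_j(x))/(b\phi(1)).$$
These processes are independent, centered and left-continuous, and $\|X_j\|_\infty\le\bar W_r^{(j)}/b$. The functions $M_j(x)=X_j(x)+x$ are non-decreasing. Writing $X_j(I)$ and $M_j(I)$ for increments over an interval $I$, we have by (6.7)
$$\sum_jEH_1(X_j(I))\le|I|.\tag{6.11}$$

For a dyadic rational $x\in[0,1)$, let $I_l(x)=[\pi_lx,\pi_lx+2^{-l})$ be the dyadic interval containing it. Fix $l_0\ge0$ and put $a_l=2^{1-l/2}$. Let $\tau_j(x)$ be the first $l\ge l_0$ with $M_j(I_l(x))>a_l$, or $\infty$ if there is none. Then
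$$X_j(x)-X_j(\pi_{l_0}x)=\sum_{l>l_0}\eta_{jl}+\sum_{l\ge l_0}\{X_j(x)-X_j(\pi_lx)\}\mathbf 1(\tau_j=l),\tag{6.12}$$
where $\eta_{jl}=\{X_j(\pi_lx)-X_j(\pi_{l-1}x)\}\mathbf 1(\tau_j\ge l)$. Both sums are finite.

Increments of $X_j$ within $I$ lie in $[-|I|,M_j(I)]$. So the $l$th term of the second sum is bounded in absolute value by $\zeta_{jl}=M_j(I_l(x))\mathbf 1(\tau_j=l)$. Both $\eta_{jl}$ and $\zeta_{jl}$ depend on $x$ only through $I_l(x)$. Since $2^{-l}\le a_l/2$, on $\{\tau_j=l\}$ we have
$$a_l<\zeta_{jl}\le2X_j(I_l(x))\le2\zeta_{jl}.\tag{6.13}$$

For $l>l_0$, both $|\eta_{jl}|$ and $\zeta_{jl}$ are at most $a_{l-1}\le2$. As $z^2\le2H_1(z)$ for $|z|\le2$, inequalities (6.11) and (6.13) give
$$\sum_jE(\eta_{jl}^2+\zeta_{jl}^2)\lesssim2^{-l},\qquad\sum_jE\zeta_{jl}\lesssim2^{-l/2}.$$
Therefore $\sum_j(\eta_{jl}-E\eta_{jl})$ and $\sum_j(\zeta_{jl}-E\zeta_{jl})$ have fourth moments $\lesssim2^{-2l}$. Their maxima over the $2^l$ intervals have expectations $\lesssim2^{-l/4}$.

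Center each term in (6.12), sum over $j$ and $l$, and use left-continuity. With $X=\sum_jX_j$, this gives
$$E\max_{|I|=2^{-l_0}}\sup_{x\in\bar I}|X(x)-X(\inf I)|\lesssim2^{-l_0/4}+\sum_jE\sup_x\zeta_{jl_0},\tag{6.14}$$
where the maximum is over dyadic intervals. By (6.13),
$$\zeta_{jl_0}\le4\|X_j\|_\infty\mathbf 1\big(\|X_j\|_\infty>2^{-l_0/2}/2\big).$$
Taking the largest $l_0$ with $2^{-l_0}\ge\delta$ proves (b).

For $l_0=0$, we have $\zeta_{j0}\le2H_1(X_j(1))$. Hence (6.11) and (6.14) give $E\|Z\|_\infty\lesssim b$, and Doob's inequality handles the sums over complete blocks. An incomplete block contributes at most $b+\max_j|W_r^{(j)}|$. For $K\ge1$,
$$P\Big(\max_j|W_r^{(j)}|>Kb\Big)\le\frac{JEH_b(W_r)}{Kb^2}\le\frac1K.$$
This proves (a). ∎

**Lemma 6.5** *Assume (C2)–(C4). Let $m=n$ and $u=av$, let $r,J$ be as in Lemma 6.3, and let $b=\theta\sqrt\kappa$ for a fixed $\theta>0$.*

*(a) $JE[\bar W_r;\bar W_r>\varepsilon\sqrt k]=o(\sqrt k)$ for every $\varepsilon>0$, and $Jg=o(\sqrt k)$.*

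*(b) With $\Xi_x=\{1,\dots,r\}\times[0,vx)$, we have $\Gamma(\Xi_x\times\Xi_y)/(rv)\to\sigma^2(x,y)$ uniformly on $[0,a]^2$.*

*(c) For every $\eta>0$ there is $K_\eta$ such that, for large $n$, $\nu(A)\le K_\eta\,p(A)+\eta ru$ for all Borel sets $A\subset\Xi$.*

*Proof* By (C4), $W_n/\sqrt\kappa$ is tight. Lemma 6.3 and (6.4) give $\Gamma(\Xi^2)=O(ru)$ and $g=O(ru/\sqrt\kappa)$. In particular, $g=o(1)$ and $g=o(ru)$. Letting $n\to\infty$ and then $\lambda\to\infty$ in (6.6) yields
$$\|\Gamma^-\|=o(ru).$$

Let $\Lambda_T\subset\Xi^2$ consist of the pairs with time lag at most $T$, and let $\sigma_T^2$ be the series $\sigma^2$ cut off at $h=T$. On $\Lambda_T$, dropping $\mathbf 1_G$ changes $\Gamma$ by at most $2(2T+1)g=o(ru)$ in total variation. By (C2),
$$\Gamma\big((\Xi_x\times\Xi_y)\cap\Lambda_T\big)=rv\{\sigma_T^2(x,y)+o(1)\}\tag{6.15}$$
uniformly in $x,y\le a$. Since $\Gamma(\Xi^2)\ge\Gamma(\Lambda_T)-\|\Gamma^-\|$, it follows that
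$$\liminf_n\kappa^{-1}JE[W_r^2;|W_r|\le\theta\sqrt\kappa]\ge\sigma^2(1,1)\qquad\text{for every }\theta>0.$$

By Lemma 6.3 and (6.10), every subsequential limit of $W_n/\sqrt\kappa$ is infinitely divisible with Gaussian variance at least $\sigma^2(1,1)$. By (C4), its second moment is at most $\sigma^2(1,1)$. It must therefore be $\mathcal N(0,\sigma^2(1,1))$. Now (a) follows from (F3), (6.4) and $ru=o(\sqrt k)$.

Furthermore, (6.10) gives $\Gamma(\Xi^2)/(ru)\to\sigma^2(1,1)$. Hence
$$|\Gamma|(\Lambda_T^c)\le\Gamma(\Lambda_T^c)+2\|\Gamma^-\|=ru\{\sigma^2(1,1)-\sigma_T^2(1,1)+o(1)\}.$$
With (6.15), this proves (b). It also proves (c), because
$$|\Gamma|\big((A\times\Xi)\cap\Lambda_T\big)\le4(2T+1)p(A)$$
and because $bg=o(k/J)=o(ru)$ by (a). ∎

**Proof of Theorem 4.1** We may assume $\mu>0$. For $z\ge1$, put $x_n(z)=v^{-1}\bar F(zX_{n,n-k})$. Applying (3.2) at $s=1$ and $x=1\pm\varepsilon$ shows that $x_n(1)\to1$ in probability. By regular variation, $x_n(z)\to z^{-1/\gamma}$ in probability, uniformly in $z\ge1$. By Potter's bounds, $x_n(z)\le\min(L,2Lz^{-1/(2\gamma)})$ for all $z\ge1$, with probability tending to one.

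Writing the logarithm as an integral gives
$$\mathbb H_n(s)=\int_1^\infty\mathbb F_n(s,x_n(z))\frac{dz}z-\gamma\,\mathbb F_n(s,x_n(1))+\sqrt k\,x_n(1)C(s)\{e(X_{n,n-k})-\gamma\}.$$
By (4.1), the last term divided by $s^\mu$ is uniformly $o_P(1)$.

Apply (3.2) with $q=(sx)^\mu$. Then $s^{-\mu}|\mathbb F_n(s,x_n(z))|=O_P(1)z^{-\mu/(2\gamma)}$, uniformly in $s$ and $z$. By (6.3), $s^{-\mu}\mathbb S(s,x)$ extends continuously to the closed rectangle. So we may replace $x_n(z)$ by $z^{-1/\gamma}$, and the continuous mapping theorem gives
$$s^{-\mu}\mathbb H_n(s)\rightsquigarrow\gamma s^{-\mu}\Big\{\int_0^1\mathbb S(s,x)\frac{dx}x-\mathbb S(s,1)\Big\}.$$
As noted by Jennessen and Bücher (2024), homogeneity and symmetry imply
$$\int_0^1\int_0^1\frac{\sigma^2(x,y)}{xy}\,dx\,dy=2\int_0^1\frac{\sigma^2(x,1)}x\,dx.$$
The Gaussian process in braces thus has covariance $\sigma^2(1,1)C(s\wedge s')$.

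Finally, $\mathbb H_n(1)$ and $\sqrt k(\hat\gamma_n-\gamma)$ differ only through ties at $X_{n,n-k}$. With probability tending to one, the difference is at most $\gamma$ times the largest jump of $\mathbb F_n(1,\cdot)$ on $[0,L]$, which is $o_P(1)$. ∎

**Proof of Proposition 5.1** Normalize $q\le1$. For integers $j,d\ge0$, put $s_{jd}=\sup\{s:q(s,2^{-j})\le2^{-d}\}$, with $\sup\emptyset=0$. Since $q^{-2}\le4\sum_d4^d\mathbf 1(q\le2^{-d})$, we have $\sum_{j,d}2^{-j}4^ds_{jd}=\infty$.

*Construction.* For each $l\ge1$, choose $M_l$ such that
$$2^{-l-1}l^{-2}\sum_{j,d\le M_l}2^{-j}4^ds_{jd}\ge2.\tag{6.16}$$
With each *type* $(l,j,d)$, where $j,d\le M_l$, associate the numbers
$$u=2^{-j}k_l/n_l,\qquad D=l2^{-d}\sqrt{k_l},\qquad h=\lceil D/u\rceil,\qquad\lambda=2^{-l}u/D^2.$$
Here $k_l$ and $n_l$ are increasing integers. First choose $k_l$ so large that all $D\ge l$ and that the bounds $\lambda h\le2^{1-l}/D$ sum to at most $2^{-l-2}$ over $j,d$. Then choose $n_l$ so large that $k_l/n_l\le1/(2l)$, and that $2D+2<n_ls_{jd}/2$ whenever $s_{jd}>0$.

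For each type and each starting point in $\mathbb Z$, place an independent Poisson($\lambda$) number of windows of length $h$. Keep a window if it meets no other window of at least the same length. Kept windows are disjoint. Since $\sum\lambda h\le1/4$, a given window is kept with probability at least $1/2$.

Start from i.i.d. uniform variables, independent of the windows. In each kept window, move the values below its level $u$ to the front: exchange, in order, those not already there with the larger values that occupy the front positions. This defines a stationary series $(\xi_t)$. Its counts over $\{1,\dots,n\}$ differ from the original counts by $O_P(1)$, so its margins are uniform.

*Mixing.* Delete all windows of length at least $T/5$ that meet $[0,T]$. The probability that there is one is at most $6\sum_{h\ge T/5}\lambda h$, which tends to zero as $T\to\infty$. After the deletion, $(\xi_t)_{t\le0}$ depends only on windows and variables in $(-\infty,2T/5)$, and $(\xi_t)_{t\ge T}$ only on those in $(3T/5,\infty)$. They are then independent. Hence $\beta(T)\to0$.

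*Unweighted convergence.* Let $k$ be any intermediate sequence, and put $y=\varepsilon\sqrt k$. Call a window *bad* if it contains more than $y$ original values below $u\wedge v$. If no bad window meets $\{1,\dots,n\}$, then $\mathbb T_n$ is within $2\varepsilon$ of its i.i.d. version on $[0,1]^2$. That version converges to a Brownian sheet, for instance by Corollary 3.4.

Almost surely, only finitely many windows contain time $1$, so the probability that one of them is bad tends to zero. For the other windows, put $\omega=D\min(1,v/u)$. For $y\ge8$, the fourth factorial moment shows that a window is bad with probability at most $\min\{1,(4\omega/y)^4\}$. Also
$$n\lambda=2^{-l}k\,\omega^{-2}\min(u/v,v/u).$$
For fixed $l$ and $j$, the values of $\omega$ form a geometric sequence in $d$. So the expected number of bad windows that start in $\{1,\dots,n\}$ is
$$\lesssim\varepsilon^{-2}\sum_l2^{-l}\sum_{j\le M_l}\min(u/v,v/u).$$
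Each inner sum is at most $4$ and tends to zero with $v$. By dominated convergence, the bound tends to zero.

*Weighted divergence.* Take $k_n=k_l$ for $n_l\le n<n_{l+1}$, and let $n=n_l$. Count the windows of all types $(l,j,d)$ that start in $[1,ns_{jd}/2]$. By (6.16), this count is Poisson with mean at least $1$. By the second moment method, one of these windows is kept with probability at least $1/8$.

Given the windows, the first such kept window contains between $D/2$ and $2D+2$ values below $u$, with probability tending to one. In that case $\mathbb T_n(\cdot,2^{-j})$ rises by at least $D/(4\sqrt k)=l2^{-d}/4$ between two times smaller than $s_{jd}$. Thus $\|\mathbb T_n/q\|_\infty\ge l/8$ with probability bounded away from zero. ∎

**Proof of Proposition 5.2** *Construction.* We choose $n_1<n_2<\dots$ and write $v_l=k/n$ and $r_l=\lfloor n/\sqrt k\rfloor$ at $n=n_l$. Define $\lambda_{lh}\ge0$, for $1\le h\le r_l$, by
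$$\sum_{h=t}^{r_l}h\lambda_{lh}=2^{-l-2}\bar\beta(t),\qquad1\le t\le r_l.$$
Then
$$\Sigma_l:=\sum_hh^2\lambda_{lh}=2^{-l-2}\sum_{t\le r_l}\bar\beta(t).$$
By (5.1), we can make $\Theta_l:=v_l\Sigma_l\ge1$ as large as we wish, while ensuring $r_l\le n_l/2$, $v_1\le1$ and $v_{l+1}\le v_l/2$.

Divide $(v_l/2,v_l]$ into $J_l=\lceil l\sqrt{\Theta_l}\rceil$ equal intervals. Let $f_{lj}(u)$ be the distance from $u$ to the complement of the $j$th one. This is a tent function of height $v_l/(4J_l)$.

At stage $l$, place independent Poisson($\lambda_{lh}$) numbers of windows of length $h$ at each starting point in $\mathbb Z$. Give each window $J_l$ independent random signs. If exactly one window of stage $l$ covers $t$, let $\epsilon_t^{lj}$ be its $j$th sign, and otherwise put $\epsilon_t^{lj}=0$. Given all windows and signs, let the $\xi_t$ be independent with distribution functions
$$u\mapsto u+\sum_{l,j}\epsilon_t^{lj}f_{lj}(u).$$
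The conditional densities lie in $[0,2]$. The series is stationary with uniform margins, and (C2) holds with $d_h=0$ for all $h\ge1$.

*The conditions.* The probability that some window covers both $0$ and $h$ is at most $\bar\beta(h)/4$. Deleting such windows makes past and future independent. Hence $\beta(h)\le3\bar\beta(h)/4$.

For any sample size $n$, the variance of $\sum_{t\le n}\epsilon_t^{lj}$ is at most $n\Sigma_l$. For $u\in(v_l/2,v_l]$, it follows that
$$\operatorname{Var}\sum_{t\le n}\mathbf 1(\xi_t<u)\le nu+\frac{n\Sigma_lv_l^2}{16J_l^2}\le nu(1+l^{-2}).$$
For all other $u$, the variance is at most $nu$. So (C4) and (C5) hold for all $a$ and all intermediate sequences.

*Divergence.* Take $n=n_l$. Let $D_i$ be the number of times in $\{1,\dots,n\}$ that are covered by the $i$th window of stage $l$ and by no other window of that stage. Put $Y=\sum_iD_i^2$. Two given times are covered by no further window of stage $l$ with probability at least $e^{-1}$. Hence
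$$EY\ge e^{-1}(n-r_l)\Sigma_l\ge n\Sigma_l/6.$$
On the other hand, $Y$ is at most the sum of the squared lengths of the windows of stage $l$ that meet $\{1,\dots,n\}$. That sum has mean at most $2n\Sigma_l$ and variance at most $2nr_l^2\Sigma_l$. Since $r_l^2\le n\Sigma_l/\Theta_l$, we get $EY^2\le6(n\Sigma_l)^2$. By the Paley–Zygmund inequality,
$$P(Y\ge n\Sigma_l/12)\ge1/864.$$

Condition on windows for which this event occurs. The $J_l$ variables $Y^{-1/2}\sum_{t\le n}\epsilon_t^{lj}$ are then i.i.d. By the Berry–Esseen theorem, their distribution function is within $O(\Theta_l^{-1/2})$ of the standard normal one. If $\Theta_l$ is chosen large enough, their maximum exceeds $l^2$ with conditional probability at least $1/2$.

In that case, let $u$ be the midpoint of the maximizing interval. Given windows and signs, $\mathbb T_n(1,u/v_l)$ has variance at most $2$ and mean at least
$$\frac{l^2}{\sqrt k}\Big(\frac{n\Sigma_l}{12}\Big)^{1/2}\frac{v_l}{4J_l}\ge\frac l{28}.$$
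By Chebyshev's inequality, $\sup_{x\le1}|\mathbb T_n(1,x)|$ is not $O_P(1)$.

Finally, let $\sum\bar\beta(h)=\infty$ and put $\bar{\mathcal B}(t)=\int_0^t\bar\beta(\lceil y\rceil)\,dy$. Then $k=\lceil n\bar{\mathcal B}(\sqrt n)^{-1/2}\rceil$ is an intermediate sequence that satisfies (5.1). ∎

## References

Basrak, B., Segers, J.: Regularly varying multivariate time series. Stochastic Process. Appl. 119, 1055–1080 (2009)

Bücher, A., Jennessen, T.: Statistics for heteroscedastic time series extremes. Bernoulli 30(1) (2024). arXiv:2204.09534

de Haan, L., Ferreira, A.: Extreme Value Theory: An Introduction. Springer (2006)

Drees, H.: Weighted approximations of tail processes for β-mixing random variables. Ann. Appl. Probab. 10, 1274–1301 (2000)

Drees, H., Neblung, S.: Asymptotics for sliding blocks estimators of rare events. Bernoulli 27 (2021). arXiv:2003.01016

Drees, H., Rootzén, H.: Limit theorems for empirical processes of cluster functionals. Ann. Statist. 38, 2145–2186 (2010). Correction: 44, 1360–1361 (2016)

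Eberlein, E.: Weak convergence of partial sums of absolutely regular sequences. Statist. Probab. Lett. 2, 291–293 (1984)

Einmahl, J.H.J., de Haan, L., Zhou, C.: Statistics of heteroscedastic extremes. J. R. Stat. Soc. Ser. B 78, 31–51 (2016)

Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley (1986)

Giraudo, D., Volný, D.: A strictly stationary β-mixing process satisfying the central limit theorem but not the weak invariance principle. Stochastic Process. Appl. 124 (2014). arXiv:1304.7960

Jennessen, T., Bücher, A.: Weighted weak convergence of the sequential tail empirical process for heteroscedastic time series with an application to extreme value index estimation. Extremes 27, 163–184 (2024)

Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer (2002)

Kulik, R., Soulier, P., Wintenberger, O.: The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. Stochastic Process. Appl. 129 (2019). arXiv:1511.04903

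Newman, C.M.: Normal fluctuations and the FKG inequalities. Comm. Math. Phys. 74, 119–128 (1980)

Ossiander, M.: A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. 15, 897–919 (1987)

Rootzén, H.: Weak convergence of the tail empirical process for dependent sequences. Stochastic Process. Appl. 119, 468–490 (2009)

Shao, Q.-M., Yu, H.: Weak convergence for weighted empirical processes of dependent sequences. Ann. Probab. 24, 2098–2127 (1996)

Smith, R.L.: The extremal index for a Markov chain. J. Appl. Probab. 29, 37–45 (1992)

Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
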